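# Spurious Minima and the Limits of Spectral Initialization in Convolutional Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional phase retrieval asks for a unit vector $x\in\mathbb C^n$, given the magnitudes of its cyclic convolution with a standard complex Gaussian kernel of length $m$. Qu, Zhang, Eldar and Wright solved it by spectral initialization followed by gradient descent on an amplitude objective. They asked about the global geometry of the problem, and about the role of the norm $\|C_x\|$ of the circulant matrix of $x$. We prove lower bounds for both stages and show that they are tight up to constants. First, if $x$ has a flat spectrum, as typical signals do, then with high probability the unweighted amplitude objective has a spurious local minimizer whenever $Cn\le m\le cn\log n$. For $m\ge C'n\log n$, with high probability it has none for any signal. Second, for every $x$ and every $\eta\in[1/n,1/2]$, the number of samples that their spectral initialization needs to reach constant accuracy with failure probability $\eta$ has order $n\log n+\|C_x\|^2\log n\,\log(\log n/\eta)$.

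## 1 Introduction

We study the recovery of a unit vector $x\in\mathbb C^n$, up to a global phase, from

$$y=|a\circledast x|=|Ax|,\qquad a\sim\mathcal{CN}(0,\mathrm{Id}_m).$$

Here $\circledast$ is cyclic convolution modulo $m\ge n$, and $A$ consists of the first $n$ columns of the circulant matrix $C_a$. Each row of $A$ is a standard Gaussian vector, but the rows are strongly dependent.

Qu, Zhang, Eldar and Wright [1] proved that spectral initialization followed by gradient descent recovers $x$ from $\|C_x\|^2\,n\operatorname{polylog}n$ samples. The quantity $\|C_x\|^2$ ranges from $1$, for a coordinate vector, to $n$, for a constant vector. Their experiments suggest that much more is true. Random starting points work almost as well as spectral ones, and for typical signals the convolutional model needs about as many samples as an i.i.d. Gaussian matrix. Only signals with sparse spectra look harder.

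They accordingly ask for a description of the global landscape [1, Section 5]. They also ask whether the difficulty with sparse spectra comes from $\|C_x\|$ or from extra logarithmic factors [1, Section 4]. We determine how far one can go in these two directions.

> With high probability, the unweighted amplitude objective has spurious local minima for spectrally flat signals when $n\ll m\ll n\log n$, and has none for any signal when $m\gg n\log n$.
>
> For constant accuracy and constant confidence, the spectral initialization of [1] needs $\Theta(n\log n+\|C_x\|^2\log n\log\log n)$ samples.

Thus the landscape of the convolutional model is worse than that of the i.i.d. model, even for a coordinate vector. The norm $\|C_x\|$ does affect the initialization, but it enters through an additive term.

### 1.1 Comparison with literature

**Landscapes in phase retrieval.** For i.i.d. Gaussian measurements, the intensity objective has no spurious minima once $m\gtrsim n\log^3n$ [2]. Smoothed amplitude objectives have none once $m\gtrsim n$ [3]. McRae [4] treats the unsmoothed amplitude objective with overparametrization, and our second-order condition (5.3) is a special case of his Lemma 1. Waldspurger [5] studies the stagnation points of alternating projections, and Wang, Díaz and Jiang [6] show that a benign population landscape need not transfer to a nonsmooth empirical risk. Our counterexample comes from the dependence between rows and disappears for i.i.d. matrices.

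**Structured random measurements.** For coded diffraction patterns, recent work gives the optimal sampling rate of PhaseLift [7] and a benign landscape with polylogarithmic overparametrization [8]. For convolutions, the best guarantee we know for spectral initialization is [1, Proposition 6.1], which uses $n\log^7n$ samples for constant accuracy. We know of no earlier lower bound or landscape theorem for this model.

It is known that large Fourier coefficients inflate the norm of a random Toeplitz matrix [9, 10], including in the rectangular case [11]. We show that the same coefficients create a nonlinear obstruction, which no preconditioner removes. Our upper bounds use Talagrand's transport inequality [12], the idea of controlling a data-dependent choice by its entropy [13], the matrix Laplace transform method [14], and a decoupling identity from [1].

### 1.2 Notations and organization

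**Basic notations.** For $p,q\in\mathbb C^m$, put $\langle p,q\rangle_m=\frac1m\sum_kp_k\bar q_k$ and $\|p\|_m^2=\langle p,p\rangle_m$. Unsubscripted norms are Euclidean or spectral. We write $\operatorname{sgn}t=t/|t|$, with $\operatorname{sgn}0=0$, and $\mathcal X=\{e^{i\theta}x:\theta\in\mathbb R\}$. The letters $U,V$ denote independent $\mathcal{CN}(0,1)$ variables. Positive constants $C,c$ may change from line to line.

**Fourier form.** For $z\in\mathbb C^n$ and $\omega\in\mathbb Z_m$, let $\hat z_\omega=\sum_{j=0}^{n-1}z_je^{-2\pi ij\omega/m}$, and let $\chi_\omega=(e^{2\pi ik\omega/m})_{k\in\mathbb Z_m}$. The normalized Fourier coefficients $g_\omega$ of $a$ are i.i.d. $\mathcal{CN}(0,1)$. For $\xi\in\mathbb C^m$ define $T\xi=m^{-1/2}\sum_\omega g_\omega\xi_\omega\chi_\omega$. Then

$$Az=T\hat z,\qquad \|T\xi\|_m=\|g\odot\xi\|_m,\qquad \|\hat z\|_m=\|z\|.$$

We abbreviate $\mu=\|C_x\|^2=\max_\omega|\hat x_\omega|^2$.

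**Organization.** Section 2 recalls the two stages. Section 3 states and explains the results, and Section 4 discusses their scope. The proofs are in Section 5, with standard tools and two concentration estimates in the appendices.

## 2 The Objective and the Initialization

### 2.1 The amplitude objective

We consider

$$f(z)=\big\|\,|Az|-y\,\big\|_m^2 .$$

Up to a factor $2$, this is the objective of [1] with all weights equal to one. The analysis in [1] uses other weights for technical reasons, while the unweighted version is the one proposed there for practice. A local minimizer outside $\mathcal X$ is called *spurious*.

We call $x$ *$K$-flat* if $\frac1m\sum_\omega|\hat x_\omega|^4\le K$. Coordinate vectors are $1$-flat. For a uniformly random unit vector the left side has mean at most $2$, so all but a fraction $2/K$ of the sphere is $K$-flat.

### 2.2 The spectral initialization

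The starting point in [1] is a multiple of a unit leading eigenvector $\tilde z$ of

$$Y=\frac1mA^*\operatorname{diag}(y^2)A,\qquad \mathbb EY=\mathrm{Id}+xx^*.$$

We measure its quality by $|x^*\tilde z|^2$.

## 3 Main Results and Sketch of Analysis

### 3.1 Main results

**Theorem 3.1 (Spurious minima).** *There is an absolute constant $\gamma>0$ such that, for all $K\ge1$ and $\varepsilon\in(0,\gamma)$, there are $C,c>0$ with the following property. If $x$ is $K$-flat and*

$$Cn\le m\le cn\log n,$$

*then with probability at least $1-Cn^{-c}$ the function $f$ has a local minimizer $z_\star$ with*

$$|f(z_\star)-(1-\pi/4)|\le\varepsilon .$$

*Moreover, every continuous path from $z_\star$ to $\mathcal X$ contains a point where $f\ge1-\pi/4+\gamma$.*

**Theorem 3.2 (Converse).** *There are absolute constants $C,c>0$ such that, if $n\ge2$ and $m\ge Cn\log n$, then with probability at least $1-Ce^{-cm/n}$ the following holds for all unit vectors $x$ simultaneously: $f$ has no spurious local minimizer.*

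For the initialization, define

$$m_\star(x,\eta)=n\log n+\|C_x\|^2\,\log n\,\log\frac{\log n}{\eta}.$$

**Theorem 3.3 (Spectral initialization).** *For every $\varepsilon\in(0,1/4]$ there are $C,c>0$ such that the following hold for all $n\ge C$, all unit vectors $x$, and all $\eta\in[1/n,1/2]$.*

1. *If $n\le m\le c\,m_\star(x,\eta)$, then $\mathbb P(|x^*\tilde z|^2\le\varepsilon)>\eta$. When $\eta=1/2$, this probability is at least $1-\varepsilon$.*
2. *If $m\ge C\,m_\star(x,\eta)$, then $\mathbb P(|x^*\tilde z|^2\ge1-\varepsilon)\ge1-\eta$.*

**Remark.** The point $z_\star$ is a fixed point of alternating projections, by (5.4) below. Its existence depends only on $y$ and the range of $A$, so it survives every invertible linear change of variables. For an i.i.d. complex Gaussian matrix, the proof of Theorem 3.2 works already with $m\ge Cn$ (see Section 5.2). The logarithm is therefore due to the convolutional structure.

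For the constant signal $x=n^{-1/2}\mathbf 1$, Theorem 3.3 gives the order $n\log n\log\log n$ at constant confidence. With the polynomially small failure probability used in [1], the order is $n\log^2n$. For a coordinate vector it is $n\log n$ in both cases.

### 3.2 A sketch of the analysis

**A pure tone is a trap.** Some Fourier coefficient of the kernel has squared modulus about $\log m$. If $m\ll n\log n$, this coefficient dominates the response to a complex exponential of the same frequency. The range of $A$ then contains a vector of nearly constant modulus.

For an ordinary direction orthogonal to $x$, the measurements are Gaussian and often small. Their small values give $f$ negative curvature towards $x$. A vector of constant modulus has no small values, and the curvature changes sign:

$$\inf_{t\ge0}\mathbb E\big(|U|-|\alpha U+t|\big)^2\ge 1-\frac\pi4+\frac{\alpha^2}4-O(\alpha^{5/2}).$$

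To turn this into a barrier, we show that every bounded vector in the range of $A$ behaves like $\alpha Ax$ plus a term independent of $Ax$. This has to be proved with $m=O(n)$, where $A$ is ill conditioned.

**The converse.** For $m\gg n\log n$, we show that every pair of orthonormal directions has nearly Gaussian measurements. We reveal the kernel in frequency blocks, ordered by their importance for the worst pair. Naming a block costs $O(\log n)$ entropy, while a block has order $m/n$ coordinates. A transport inequality then shows that the bias is small.

**Two spikes in one window.** If $x$ has a spectral peak, then on one of the $m/n$ time windows the weights $y_k^2$ are of order $(\mu/n)\log(m/n)$. On that window, one of $n$ frequencies is amplified by a factor $\log n$. The two effects multiply and give $Y$ an eigenvalue of order $\mu\log n\log(m/n)/m$.

## 4 Discussion and Future Work

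**Scope of the counterexample.** Theorem 3.1 concerns the unweighted objective and flat signals. We do not prove it for the weights of [1], which vanish at $y_k=0$. Its constants are not optimized, so it is an asymptotic statement that does not contradict experiments at moderate $n$.

**Algorithms.** Theorem 3.1 rules out a benign global geometry below order $n\log n$. It does not show that a random starting point falls into the trap. Theorem 3.3 concerns the matrix $Y$ of [1]. It does not exclude better initializations, or recovery by gradient descent from a poor one.

**Sharp constants.** It would be interesting to know whether spurious minima disappear at a single value of $m/(n\log n)$.

## 5 Proofs of Technical Results

The tools (T1)–(T6) are stated in Appendix A.

### 5.1 Spurious minima

Let $t_0=\mathbb E|U|=\sqrt\pi/2$. For $\alpha\ge0$, define

$$H(\alpha)=\inf_{t\in\mathbb C}\Big(\mathbb E\big(|U|-|\alpha U+t|\big)^2\Big)^{1/2}.$$

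The function $H$ is $1$-Lipschitz, and $H(0)^2=1-t_0^2=1-\pi/4$.

**Lemma 5.1.** *There is $\alpha_0\in(0,1/4)$ such that $H(\alpha)^2\ge1-\pi/4+\alpha^2/5$ for $0\le\alpha\le\alpha_0$.*

*Proof.* By rotation invariance we may take $t\ge0$. The quantity to be minimized is

$$G=1+\alpha^2+t^2-2\,\mathbb E\big[|U||\alpha U+t|\big].$$

The triangle inequality gives $G\ge H(0)^2+(t-t_0)^2-2\alpha$. This suffices if $|t-t_0|\ge2\sqrt\alpha$. Otherwise, for small $\alpha$, (T6) and $\mathbb E|U|^3=\frac32t_0$ give

$$G=H(0)^2+(t-t_0)^2+\alpha^2\Big(1-\frac{3t_0}{4t}\Big)+O(\alpha^3)\ge H(0)^2+\frac{\alpha^2}4-O(\alpha^{5/2}).\qquad\blacksquare$$

**Proposition 5.2 (Uniform lower bound).** *For all $K\ge1$ and $\delta\in(0,1)$ there is $C$ with the following property. If $x$ is $K$-flat and $m\ge Cn$, then with probability at least $1-Ce^{-\sqrt m/C}$, every $z$ with $\|Az\|_m\le3$ satisfies*

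$$\sqrt{f(z)}\ge H\big(|\langle Az,Ax\rangle_m|\big)-21\delta .$$

*Proof.* **Step 1: truncating the signal.** Delete the entries of $\hat x$ of modulus above $4\sqrt K/\delta$ and rescale, obtaining $\xi^0$ with $\|\xi^0\|_m=1$. By flatness,

$$\|\xi^0\|_\infty\le M_1:=8\sqrt K/\delta,\qquad\|\hat x-\xi^0\|_m\le\delta/2,\qquad \|\hat x-\xi^0\|_\infty\le\|\hat x\|_\infty\le(Km)^{1/4}.$$

By (T1), with the stated probability we have $\|Ax-T\xi^0\|_m\le\delta$, $\|T\xi^0\|_m\le2$ and $\|g\|_m\le2$.

Let $J=\lceil9/\delta^2\rceil$, and let $M_1<M_2<\dots<M_{J+1}$ be constants to be chosen. By Chernoff's bound we may also assume, for each $j$, that at most $2m/M_j$ frequencies satisfy $|g_\omega|^2\le1/M_j$.

**Step 2: a finite family of approximations.** Let $\|Az\|_m\le3$. The sets $\{\omega:M_j<|\hat z_\omega|\le M_{j+1}\}$ are disjoint. Hence, for some $j\le J$, the restriction of $g\odot\hat z$ to the $j$th set has $\|\cdot\|_m$-norm at most $\delta$. We discard this part.

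Let $S=\{\omega:|\hat z_\omega|>M_{j+1}\}$. Every $\omega\in S$ satisfies $|g_\omega|^2\le1/M_{j+1}$ or $|g_\omega\hat z_\omega|^2>M_{j+1}$. Therefore $|S|\le11m/M_{j+1}$.

Consider all vectors of $\|\cdot\|_m$-norm at most $3$ with at most $11m/M_{j+1}$ nonzero Fourier coefficients. Fix a deterministic $\delta$-net $\mathcal Q_j$ of this set, with

$$\log|\mathcal Q_j|\le C'\frac m{M_{j+1}}\log\frac{M_{j+1}}\delta ,$$

where $C'$ is absolute. Some $q\in\mathcal Q_j$ lies within $\delta$ of $T(\hat z1_S)$.

Finally, let $\xi_\omega=0$ when $|\hat z_\omega|>M_j$. Otherwise obtain $\xi_\omega$ by rounding the real and imaginary parts of $\hat z_\omega$ towards zero, to multiples of $\delta$. The vector $\xi$ is determined by the signs of $O(mM_j/\delta)$ polynomials of degree at most two in the $2n$ real coordinates of $z$. By (T3), it belongs to a deterministic set $\Xi_j$ with

$$\log|\Xi_j|\le2n\log\frac{C'M_jm}{\delta n}.$$

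Rounding changes the image under $T$ by at most $\sqrt2\,\delta\|g\|_m\le3\delta$. Altogether,

$$\|Az-q-T\xi\|_m\le5\delta,\qquad\|\xi\|_\infty\le M_j.\tag{5.1}$$

**Step 3: a fixed pair.** Fix $(q,\xi)\in\mathcal Q_j\times\Xi_j$, and put $\alpha=\langle\xi,\xi^0\rangle_m$. For each $k$, the variable $(T\xi^0)_k$ is standard Gaussian. The variable $(q+T\xi)_k$ equals $\alpha(T\xi^0)_k$ plus a variable independent of $(T\xi^0)_k$. Conditioning on that variable shows that

$$\Phi=\big\|\,|T\xi^0|-|q+T\xi|\,\big\|_m\quad\text{satisfies}\quad\mathbb E\Phi^2\ge H(|\alpha|)^2 .$$

Also, $\Phi$ is $2M_j/\sqrt m$-Lipschitz in $g$. Next,

$$\langle q+T\xi,T\xi^0\rangle_m-\alpha=\langle q,T\xi^0\rangle_m+\frac1m\sum_\omega(|g_\omega|^2-1)\xi_\omega\bar\xi^0_\omega .$$

The first term is a centered Gaussian of variance at most $9M_1^2/m$. The coefficients in the second are at most $M_j^2/m$ in modulus. By (T1) and Bernstein's inequality, for large $m$,

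$$\Phi\ge H(|\alpha|)-\delta,\qquad|\langle q+T\xi,T\xi^0\rangle_m-\alpha|\le\delta,\tag{5.2}$$

except with probability $C'\exp(-3c'\delta^2m/M_j^4)$, where $c'>0$ is absolute.

**Step 4: the union bound.** Choose the $M_{j+1}$ successively so that $\log|\mathcal Q_j|\le c'\delta^2m/M_j^4$. Then choose $C$ so large that $m\ge Cn$ implies the same bound for every $\log|\Xi_j|$. With the stated probability, (5.2) now holds for all $j,q,\xi$.

By (5.1) and Step 1, we have $\sqrt{f(z)}\ge\Phi-6\delta$ and $|\langle Az,Ax\rangle_m-\alpha|\le14\delta$. The Lipschitz property of $H$ completes the proof. $\blacksquare$

**Lemma 5.3 (A pure tone).** *Let $\delta\in(0,1)$ and $n\le m\le\delta^2n\log n/8$. With probability at least $1-e^{-\sqrt m}-n^{-\delta^2/8}$, there are a unit vector $w$, a frequency $\omega$ and a scalar $\zeta$ such that*

$$|\zeta|^2\ge\frac{n\log n}{2m},\qquad\|Aw-\zeta\chi_\omega\|_m\le\delta|\zeta| .$$

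*Proof.* Let $\omega$ be the first frequency with $|g_\omega|^2\ge\frac12\log m$. One exists with probability at least $1-e^{-\sqrt m}$. Put $w_j=n^{-1/2}e^{2\pi ij\omega/m}$ and $\zeta=g_\omega\sqrt{n/m}$. Then

$$\|Aw-\zeta\chi_\omega\|_m^2=\sum_{\nu\ne\omega}\frac{|\hat w_\nu|^2}m|g_\nu|^2 .$$

The weights are at most $n/m$ and sum to at most $1$. Given $\omega$, the variables $|g_\nu|^2$, $\nu\ne\omega$, are independent and stochastically dominated by standard exponentials.

Apply (T2) with $s=\delta^2\log n/8\ge m/n$. Except with conditional probability $e^{-s}$, the sum is at most $2+2sn/m\le4sn/m\le\delta^2|\zeta|^2$. $\blacksquare$

*Proof of Theorem 3.1.* Put $\gamma=\alpha_0^2/10$, and let $\delta$ be a small multiple of $\varepsilon$. Assume the conclusions of Proposition 5.2 and Lemma 5.3, and also

$$\big|\|y\|_m-1\big|\le\delta,\qquad\|y-t_0\mathbf 1\|_m\le H(0)+\delta,\qquad\max_\omega|g_\omega|^2\le2\log m .$$

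The first two of these follow from (T1), with Lipschitz constant $(K/m)^{1/4}$. The third follows from a union bound. All the events hold together with probability at least $1-Cn^{-c}$.

Write $\alpha(z)=|\langle Az,Ax\rangle_m|$ and $\Omega=\{z:\alpha(z)\le\alpha_0\}$. If $f(z)\le1$, then $\|Az\|_m\le3$. So Lemma 5.1 and Proposition 5.2 give

$$f(z)\ge1-\pi/4+\alpha(z)^2/5-\varepsilon\qquad(z\in\Omega),$$

the case $f(z)>1$ being trivial. In particular, $f>1-\pi/4+\gamma$ wherever $\alpha(z)=\alpha_0$.

Now let $z_0=t_0w/\zeta$, so that $\|Az_0-t_0\chi_\omega\|_m\le\delta$. Then

$$f(z_0)\le(H(0)+2\delta)^2\le1-\pi/4+\varepsilon .$$

Also, $|\langle\chi_\omega,Ax\rangle_m|=|g_\omega\hat x_\omega|/\sqrt m\le\sqrt{2\log m}\,(K/m)^{1/4}$. Hence $\alpha(z_0)\le3\delta<\alpha_0$ for large $m$, and $z_0\in\Omega$.

Almost surely no $g_\omega$ vanishes, so $A$ is injective and $f$ is coercive. Thus $f$ attains its minimum over $\Omega$ at some $z_\star$. Since $f(z_\star)\le f(z_0)<1-\pi/4+\gamma$, we have $\alpha(z_\star)<\alpha_0$. So $z_\star$ is a local minimizer in $\mathbb C^n$, and its value is as claimed.

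On $\mathcal X$ we have $\alpha=\|y\|_m^2>\alpha_0$. Every path from $z_\star$ to $\mathcal X$ therefore meets the set $\{\alpha=\alpha_0\}$. $\blacksquare$

### 5.2 Absence of spurious minima

The following estimate is proved in Appendix B.

**Proposition 5.4.** *For every $\varepsilon>0$ and every bounded Lipschitz $\phi:\mathbb C^2\to\mathbb R$, there is $C$ with the following property. If $n\ge2$ and $m\ge Cn\log n$, then with probability at least $1-Ce^{-m/(Cn)}$ we have $\|A^*A/m-\mathrm{Id}\|\le\varepsilon$ and*

$$\Big|\frac1m\sum_k\phi\big((Ax)_k,(Aw)_k\big)-\mathbb E\phi(U,V)\Big|\le\varepsilon$$

*for all orthonormal pairs $x,w$.*

For an i.i.d. complex Gaussian matrix, these conclusions hold with $m\ge Cn$, by (T1) and a net. The next argument is deterministic and covers that case too.

*Proof of Theorem 3.2.* Fix a sequence $\phi_1,\phi_2,\dots$ of bounded Lipschitz functions that determines weak convergence on $\mathbb C^2$. Call a matrix with at least two columns *$r$-regular* if it satisfies Proposition 5.4 with $\varepsilon=1/r$ for $\phi_1,\dots,\phi_r$. It suffices to show that, for some $r$, no $r$-regular matrix has a spurious local minimizer for any unit signal.

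Suppose otherwise, and choose a counterexample $(A,x,z)$ for each $r$. We omit the index $r$. After changing the phase of $z$, write $z=\alpha x+\beta w$, with $\alpha,\beta\ge0$ and $x,w$ orthonormal. Put $u=Ax$, $v=Aw$ and $p=Az$.

**Optimality conditions.** Average $f(z+tx)$ over a small circle $|t|=s$, using (T6). An index with $p_k=0\ne u_k$ would contribute a negative term of order $s$, so there is no such index. The terms of order $s^2$ give

$$\frac1m\sum_{k:\,u_k\ne0}\frac{|u_k|^3}{|p_k|}\le2\|u\|_m^2 .\tag{5.3}$$

Moreover, $f$ is differentiable at $z$, so

$$\big\langle p-|u|\odot\operatorname{sgn}p,\;Ah\big\rangle_m=0\qquad\text{for all }h\in\mathbb C^n.\tag{5.4}$$

Taking $h=z$ gives $\|p\|_m\le\|u\|_m$. Hence $(\alpha,\beta)$ is bounded, and we pass to a subsequence along which it converges to $(\alpha_*,\beta_*)$.

**The limit.** The empirical law of $(u_k,v_k)$ converges weakly to that of $(U,V)$, and its second moment converges too. We may therefore pass to the limit in averages of functions that have uniformly quadratic growth and converge locally uniformly, off a closed null set, to a function continuous there.

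Put $P=\alpha_*U+\beta_*V$. Truncation in (5.3) and monotone convergence give

$$\mathbb E\big[|U|^3/|P|\big]\le2 .\tag{5.5}$$

In particular $(\alpha_*,\beta_*)\ne0$. Passing to the limit in (5.4), with $h=x$ and $h=w$, shows that $(\alpha_*,\beta_*)$ is a critical point of

$$\mathbb E\big(|U|-|\alpha U+\beta V|\big)^2=1+s^2-2s\,\kappa(\alpha/s),\qquad s^2=\alpha^2+\beta^2 .$$

Here $\kappa(\rho)=\mathbb E\big[|U|\,|\rho U+\sqrt{1-\rho^2}\,V|\big]$. Mehler's formula gives $\kappa(\rho)=\sum_j\kappa_j^2\rho^{2j}$, where the $\kappa_j$ are the coefficients of $|U|$ in the Laguerre polynomials of $|U|^2$. Since $\kappa_1=\mathbb E[|U|(1-|U|^2)]\ne0$, we have $\kappa'>0$ on $(0,1)$.

Consequently $\alpha_*\beta_*=0$. The radial equation $s=\kappa(\alpha/s)$ leaves only the points $(0,\pi/4)$ and $(1,0)$. At the first,

$$\mathbb E\big[|U|^3/|P|\big]=\frac{3\sqrt\pi}4\cdot\sqrt\pi\cdot\frac4\pi=3,$$

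which contradicts (5.5).

**Near the solution.** In the remaining case, $z-x=\tau(s_1x+s_2w)$, where $0<\tau\to0$ and $(s_1,s_2)$ is a real unit vector. We may assume that this vector converges. Put $d=s_1u+s_2v$. The real part of (5.4), with $h=s_1x+s_2w$, reads

$$\frac1m\sum_k\frac{|u_k+\tau d_k|-|u_k|}\tau\,\operatorname{Re}\big(\overline{\operatorname{sgn}(u_k+\tau d_k)}\,d_k\big)=0 .$$

Each summand is at most $|d_k|^2$ in modulus. With $s_1,s_2$ now denoting the limits, the left side tends to

$$\mathbb E\Big(s_1|U|+s_2\operatorname{Re}\big(\overline{\operatorname{sgn}U}\,V\big)\Big)^2=s_1^2+s_2^2/2>0 .$$

This is again a contradiction. $\blacksquare$

### 5.3 Spectral initialization

*Proof of Theorem 3.3(1).* Since $Y\succeq0$,

$$|x^*\tilde z|^2\le\frac{x^*Yx}{\|Y\|},\qquad x^*Yx=\frac1m\sum_ky_k^4 .\tag{5.6}$$

We choose small constants $c_1,\theta,c$ in this order, depending on $\varepsilon$, and then take $n$ large.

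**Case 1: $m\le c_1n\log n$.** Apply Lemma 5.3 with $\delta=1/4$. At least three quarters of the indices satisfy $|(Aw)_k|^2\ge|\zeta|^2/4\ge1/(8c_1)$.

By Markov's inequality, with probability at least $1-\varepsilon/2$, we have $x^*Yx\le8/\varepsilon$ and at least three quarters of the indices satisfy $y_k^2\ge\varepsilon/16$. Then $\|Y\|\ge w^*Yw\ge\varepsilon/(256c_1)$. For small $c_1$, (5.6) is at most $\varepsilon$ with probability at least $1-\varepsilon$.

**Case 2: $m>c_1n\log n$.** Put $s=\theta\log(\log n/\eta)$, with $\theta\le1/4$, and take $c\le c_1/2$. The assumption $m\le cm_\star$ gives

$$1\le s\le2\theta\log n,\qquad\frac m{s\mu\log n}\le\frac{2c}\theta,\qquad\frac n{s\mu}\le\frac{2c}{\theta c_1}.\tag{5.7}$$

Modulating $a$ and $x$ by the same frequency conjugates $Y$ by a diagonal unitary. We may therefore assume that $|\sum_jx_j|^2=\mu$.

Choose $W=\lfloor m/(2n)\rfloor$ disjoint intervals of length $2n$ in $\mathbb Z_m$. On each interval $I$, expand $a$ in the orthonormal Fourier basis $(\psi_{I,\nu})_{\nu\in\mathbb Z_{2n}}$. The coefficients $h_{I,\nu}$ are i.i.d. $\mathcal{CN}(0,1)$. Let $I^\circ$ be the last $n$ indices of $I$. For $k\in I^\circ$,

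$$(Az)_k=\sum_\nu h_{I,\nu}z^\sharp_\nu\,\psi_{I,\nu}(k),\qquad z_\nu^\sharp=\sum_jz_je^{-2\pi i\nu j/(2n)}.\tag{5.8}$$

Here $|\psi_{I,\nu}(k)|^2=1/(2n)$ and $\sum_\nu|z^\sharp_\nu|^2=2n\|z\|^2$.

*Selecting a window.* Let $E$ be the event that some interval has $|h_{I,0}|^2\ge s$. We have

$$\mathbb P(E)\ge1-\exp(-We^{-s}),\qquad We^{-s}\ge\tfrac14c_1\eta\,(\log n)^{3/4}.$$

Thus $\mathbb P(E)\ge3\eta/2$, and $\mathbb P(E)\ge1-\varepsilon/4$ when $\eta=1/2$. It suffices to show that (5.6) is at most $\varepsilon$ with conditional probability at least $1-3\varepsilon/4$ given $E$.

Condition on the first such interval $I$. All coefficients, including the coordinates of $a$ outside the intervals, remain independent and circularly symmetric. The variable $|h_{I,0}|^2-s$ is standard exponential. Every other coefficient is stochastically no larger in modulus than before.

Write $Ax=h_{I,0}\varphi+u'$, with $\varphi=\psi_{I,0}\circledast x$. Then $\|\varphi\|_\infty\le1$ and $\|\varphi\|^2\le\mu$. Expanding the fourth moment shows that $\mathbb E[|u'_k|^4\mid I]\le2$. By Markov's inequality, except with conditional probability $\varepsilon/4$,

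$$x^*Yx\le\frac{C'}\varepsilon\Big(1+\frac{s^2\mu}m\Big),\tag{5.9}$$

where $C'$ is absolute.

*Selecting a frequency.* At least $n-1$ nonzero frequencies satisfy $|x^\sharp_\nu|^2\le2$. Except with probability $\varepsilon/4$, one of them has $|h_{I,\nu}|^2\ge\frac12\log n$. Condition on the first such $\nu$. Independence and circular symmetry are again preserved. Put $w_j=n^{-1/2}e^{2\pi i\nu j/(2n)}$, and consider (5.8) for $k\in I^\circ$.

- For $z=x$, the term of frequency $0$ has squared modulus at least $s\mu/(2n)$. The sum of the other terms has second moment at most $2$.
- For $z=w$, the term of frequency $\nu$ has squared modulus at least $\frac14\log n$. The sum of the other terms has second moment at most $s+2$.

Call $k$ bad if either remainder exceeds half of its main term in modulus. The expected fraction of bad indices is at most

$$\frac{16n}{s\mu}+\frac{16(s+2)}{\log n},$$

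which is at most $\varepsilon/8$ by (5.7) and the choice of constants. Except with probability $\varepsilon/4$, at most half of $I^\circ$ is bad. Then

$$\|Y\|\ge w^*Yw\ge\frac1m\cdot\frac n2\cdot\frac{s\mu}{8n}\cdot\frac{\log n}{16}=\frac{s\mu\log n}{256\,m}.$$

Combining this with (5.6), (5.7) and (5.9) gives

$$|x^*\tilde z|^2\le\frac{256C'}\varepsilon\Big(\frac{2c}\theta+2\theta\Big)\le\varepsilon.\qquad\blacksquare$$

For the upper bound, define

$$\mathcal E(t)=\sqrt{\frac{n(\log n+t)}m}+\frac{(\log n+t)\big(n+\mu(\log(m/n)+t)\big)}m .$$

The following estimate is proved in Appendix C.

**Proposition 5.5.** *There is an absolute constant $C$ such that, for $m\ge4n$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|Y-\mathrm{Id}-xx^*\|\le C\mathcal E(t).$$

*Proof of Theorem 3.3(2).* The inequality $\tilde z^*Y\tilde z\ge x^*Yx$ gives

$$1-|x^*\tilde z|^2\le2\|Y-\mathrm{Id}-xx^*\| .$$

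Take $t=1+\log(1/\eta)$, and write $m=Lm_\star$ with $L\ge4$. Since $m_\star\le3n\log^2n$, we have $\log(m/n)\le\log L+C\log\log n$. Hence $\mathcal E(t)\le C(L^{-1/2}+L^{-1}\log L)$, which is as small as required for large $L$. $\blacksquare$

## Appendix A: Elementary Tools

**(T1) Gaussian concentration.** If $F$ is a real $L$-Lipschitz function of a standard complex Gaussian vector, then $\operatorname{Var}F\le L^2$ and $\mathbb P(|F-\mathbb EF|>s)\le2e^{-s^2/L^2}$.

**(T2) Weighted exponentials.** Let the $X_i\ge0$ be independent and stochastically dominated by standard exponentials. If $0\le\lambda_i\le\lambda$, then

$$\mathbb P\Big(\sum_i\lambda_iX_i>2\sum_i\lambda_i+2\lambda s\Big)\le e^{-s}.$$

This follows by taking the exponential moment at $1/(2\lambda)$ and using $(1-t)^{-1}\le e^{2t}$ on $[0,1/2]$.

**(T3) Sign patterns [15].** A family of $N\ge d$ polynomials of degree at most two on $\mathbb R^d$ has at most $(CN/d)^d$ sign patterns in $\{-,0,+\}^N$.

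**(T4) Transport inequality [12].** Let $\Gamma$ have density $\rho$ with respect to the standard complex Gaussian measure. There is a standard complex Gaussian vector $\Gamma'$ with

$$\mathbb E\|\Gamma-\Gamma'\|^2\le\mathbb E\log\rho(\Gamma).$$

When the right side is finite, the optimal coupling makes $\Gamma'$ a function of $\Gamma$. It can be chosen measurably in any parameters on which $\rho$ depends [16, Chapters 5 and 9].

**(T5) Matrix cumulants [14, Lemma 3.4].** For independent Hermitian random matrices $X_i$ with finite exponential moments,

$$\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}.$$

**(T6) Circular means.** For $t\ne0$ and $s\ge0$,

$$\frac1{2\pi}\int_0^{2\pi}|t+se^{i\theta}|\,d\theta=|t|+\frac{s^2}{4|t|}+O\Big(\frac{s^3}{|t|^2}\Big).$$

This is Taylor's formula for $s\le|t|/2$, and follows from the triangle inequality otherwise.

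## Appendix B: Concentration via Transport

*Proof of Proposition 5.4.* We may assume that $\phi$ is $1$-Lipschitz. Fix a small $\delta>0$, and put $\ell=\lfloor\delta m/n\rfloor$. Partition the frequencies into intervals $B_1,\dots,B_N$ with lengths in $[\ell,2\ell]$. Then $N\le2n/\delta$.

**Step 1: reduction to blocks.** By Bernstein's inequality, except with probability $2Ne^{-c\delta^2\ell}$,

$$\big|\|g_{B_j}\|^2-|B_j|\big|\le\delta|B_j|\qquad\text{for all }j.\tag{B.1}$$

For a unit vector $z$, Parseval's identity gives $\frac1m\sum_\omega|\hat z_{\omega+1}-\hat z_\omega|^2\le(2\pi n/m)^2$. Let $z^\flat$ agree, throughout each block, with the first value of $\hat z$ in that block. By Cauchy–Schwarz,

$$\frac1m\sum_j|B_j|\max_{\omega\in B_j}|\hat z_\omega-z^\flat_\omega|^2\le4\ell^2(2\pi n/m)^2\le C\delta^2 .$$

On (B.1), both $\|\hat z-z^\flat\|_m$ and $\|Az-Tz^\flat\|_m$ are therefore $O(\delta)$. Moreover, $\|Tz^\flat\|_m^2=(1+O(\delta))\|z^\flat\|_m^2$. This proves $\|A^*A/m-\mathrm{Id}\|\le C\delta$.

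Let $T$ act componentwise on $\mathbb C^2$-valued multipliers. Let $\Xi$ be the finite set of multipliers $\xi$ such that:

- on each $B_j$, $\xi$ takes a constant value $\xi^{(j)}\in\delta(\mathbb Z+i\mathbb Z)^2$ of norm at most $2\sqrt n$;
- the matrix $\Sigma(\xi)=\frac1m\sum_\omega\xi_\omega\xi_\omega^*$ satisfies $\|\Sigma(\xi)-\mathrm{Id}\|\le C_1\delta$.

Take $C_1$ to be a large absolute constant and $\delta\le1/(2C_1)$. Rounding $(x^\flat,w^\flat)$ shows that, on (B.1), every orthonormal pair has some $\xi\in\Xi$ with $\|(Ax,Aw)-T\xi\|_m\le C\delta$. Every $\xi\in\Xi$ satisfies

$$\sum_j\|\xi^{(j)}\|^2\le3m/\ell .\tag{B.2}$$

Define $Z=\max_{\xi\in\Xi}\frac1m\sum_k\phi((T\xi)_k)$. We will show that

$$\mathbb EZ\le\mathbb E\phi(U,V)+C\sqrt\delta+C\sqrt{\log(n/\delta)/\ell}.\tag{B.3}$$

By (B.2), $Z$ is $\sqrt{3/\ell}$-Lipschitz in $g$. The proposition then follows from (B.3) and (T1), applied to $\pm\phi$, on choosing $\delta$ small and then $m/(n\log n)$ large.

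**Step 2: the entropy of the maximizer.** Let $\xi$ be the maximizer, with ties broken by a fixed rule. Order the blocks as $j_1,\dots,j_N$ so that $\lambda_i=\|\xi^{(j_i)}\|^2$ is nonincreasing. Put

$$\tau_i=(j_i,\xi^{(j_i)}),\qquad\Gamma_i=g_{B_{j_i}},\qquad\mathcal F_i=\sigma(\tau_1,\Gamma_1,\dots,\tau_i,\Gamma_i).$$

Each $\tau_i$ takes at most $D\le(Cn/\delta)^C$ values.

For a fixed list of distinct blocks, the corresponding parts of $g$ are independent standard Gaussians. Intersecting with the event that this list is selected can only reduce probabilities. Hence $(\tau_i,\Gamma_i)_{i\le s}$ has density at most $1$ with respect to counting measure and Gaussian measure.

Factor this density as $\prod_{i\le s}\pi_i\rho_i$. Here $\pi_i$ is the conditional probability of the realized $\tau_i$ given $\mathcal F_{i-1}$, and $\rho_i$ is the conditional density of the realized $\Gamma_i$ given $(\mathcal F_{i-1},\tau_i)$. Almost surely,

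$$\sum_{i\le s}\log(\pi_i\rho_i)\le0\qquad\text{for every }s.$$

Since the $\lambda_i$ are nonnegative and nonincreasing, summation by parts and (B.2) give

$$\sum_i\lambda_i\log\rho_i\le\sum_i\lambda_i\log\frac1{\pi_i}\le\frac{3m}\ell\max_i\log\frac1{\pi_i}.$$

We have $\mathbb P(\pi_i\le t)\le Dt$, so the last maximum has mean at most $1+\log(ND)$. The negative part of each $\log\rho_i$ has mean at most $1$, so all terms are integrable. Thus

$$\frac1m\,\mathbb E\sum_i\lambda_i\log\rho_i\le\frac{C\log(n/\delta)}\ell .\tag{B.4}$$

**Step 3: the coupling.** Apply (T4) conditionally on $(\mathcal F_{i-1},\tau_i)$. This gives an $\mathcal F_i$-measurable vector $\Gamma_i'$ that is conditionally standard Gaussian. Assemble these vectors into $g'$, and define $T'$ from $g'$ as $T$ was defined from $g$. Since $\lambda_i$ is determined by $\tau_i$, (B.4) gives

$$\mathbb E\|T\xi-T'\xi\|_m^2=\frac1m\mathbb E\sum_i\lambda_i\|\Gamma_i-\Gamma_i'\|^2\le\frac{C\log(n/\delta)}\ell .$$

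Fix $k$, and write $(T'\xi)_k=\sum_{i\le N}X_i$, where $X_i$ is the contribution of block $j_i$. Given $(\mathcal F_{i-1},\tau_i)$, the vector $X_i$ is a centered complex Gaussian with covariance

$$\Sigma_i=|B_{j_i}|\,\xi^{(j_i)}(\xi^{(j_i)})^*/m .$$

These covariances sum to $\Sigma(\xi)$. Append a conditionally Gaussian vector $X_{N+1}$ with covariance $\Sigma_{N+1}=(1+C_1\delta)\mathrm{Id}-\Sigma(\xi)$. Successive conditioning gives, for every $h\in\mathbb C^2$,

$$\mathbb E\exp\Big(\sqrt{-1}\,\operatorname{Re}\sum_ih^*X_i+\frac14\sum_ih^*\Sigma_ih\Big)=1 .$$

The total covariance is deterministic. Therefore $\sum_{i\le N+1}X_i$ has exactly the law of $\sqrt{1+C_1\delta}\,(U,V)$.

As $\mathbb E\|X_{N+1}\|^2\le C\delta$, we obtain $\mathbb E\phi((T'\xi)_k)\le\mathbb E\phi(U,V)+C\sqrt\delta$. Averaging over $k$ and using the bound on $\mathbb E\|T\xi-T'\xi\|_m^2$ proves (B.3). $\blacksquare$

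## Appendix C: Concentration via Decoupling

**Lemma C.1.** *Let $R$ be a $d\times d$ circulant matrix with a standard complex Gaussian generator. Let $D\succeq0$ be deterministic and diagonal. If $\theta\ge0$ and $\theta\operatorname{tr}D\le1/2$, then*

$$\mathbb Ee^{\theta R^*DR}\preceq\Big(\frac1d\sum_ke^{2\theta dD_{kk}}\Big)\mathrm{Id}.$$

*Proof.* The law of $R^*DR$ is invariant under conjugation by the cyclic shift and by the diagonal modulation $\operatorname{diag}(e^{2\pi ik/d})$. The expectation commutes with both matrices, so it is scalar. It remains to bound its trace.

Diagonalizing $R$ gives $D^{1/2}RR^*D^{1/2}=\sum_\nu E_\nu X_\nu$. Here the $E_\nu$ are independent standard exponentials, and the $X_\nu\succeq0$ are deterministic rank-one matrices with $\|X_\nu\|=\operatorname{tr}D$ and $\sum_\nu X_\nu=dD$. We have

$$\log\mathbb Ee^{\theta E_\nu X_\nu}=-\log(\mathrm{Id}-\theta X_\nu)\preceq2\theta X_\nu .$$

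Apply (T5), noting that $D^{1/2}RR^*D^{1/2}$ and $R^*DR$ have the same eigenvalues. $\blacksquare$

*Proof of Proposition 5.5.* **Step 1: the decoupled matrix.** Let $A_+,A_-$ be independent copies of $A$, and put

$$Q=\frac1mA_+^*\operatorname{diag}(|A_-x|^2)A_+ .$$

Partition the rows into $W=2\lfloor m/(2n)\rfloor$ consecutive intervals with lengths in $[n,2n]$. Intervals of the same parity involve disjoint entries of the kernels.

For each interval $I$, the corresponding rows of $A_+$ form a submatrix of a Gaussian circulant $R_I$ of size $d=3n$, completed with fresh Gaussians. Let $D_I$ carry the weights $|(A_-x)_k|^2$, $k\in I$, padded with zeros. Put $Z_I=R_I^*D_IR_I$.

Then $mQ$ is the leading $n\times n$ block of $\sum_IZ_I$. The $Z_I$ of a given parity are independent, and $\mathbb E[Z_I\mid D_I]=b_I\mathrm{Id}$, where $b_I=\operatorname{tr}D_I$.

The variable $b_I$ is a weighted sum of independent standard exponentials. Its weights sum to $|I|$ and are at most $\mu\le n$. By (T2),

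$$\mathbb P(b_I>4n+2\mu s)\le e^{-s},\qquad\mathbb Eb_I^4\le Cn^4 .$$

Fix $s\ge1$, and put $b=4n+2\mu(\log W+s)$ and $Z_I'=Z_I1_{\{b_I\le b\}}$. All $Z'_I$ equal $Z_I$ except with probability $e^{-s}$. Integrating the tail of $b_I$ shows that truncation changes the mean of the sum by at most $2b$ in norm.

**Step 2: exponential moments.** Let $\theta_I=1/(24\max(n,b_I))$ and $|\theta|\le1/(48b)$. On $\{b_I\le b\}$ we have $|\theta|\le\theta_I/2$, and hence

$$e^{\theta r}\le1+\theta r+C\theta^2\theta_I^{-2}e^{\theta_Ir}\qquad(r\ge0).$$

Apply Lemma C.1 conditionally on $D_I$, with parameter $\theta_I$. This gives

$$\mathbb Ee^{\theta Z_I'}\preceq\mathrm{Id}+\theta\,\mathbb EZ_I'+C\theta^2\,\mathbb E\Big[\max(n,b_I)^2\,\frac1d\sum_ke^{(D_I)_{kk}/4}\Big]\mathrm{Id}.$$

Since $\mathbb Ee^{(D_I)_{kk}/2}\le2$, Cauchy–Schwarz bounds the last expectation by $Cn^2$. Thus

$$\log\mathbb Ee^{\theta Z_I'}\preceq\theta\,\mathbb EZ_I'+C\theta^2n^2\,\mathrm{Id}.$$

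Each $\mathbb EZ'_I$ is scalar. For either parity class, (T5) and Markov's inequality give

$$\mathbb P\Big(\Big\|\sum_I(Z_I'-\mathbb EZ_I')\Big\|>r\Big)\le2d\,e^{-\theta r+C\theta^2mn}\qquad\Big(0<\theta\le\frac1{48b}\Big).$$

Optimizing in $\theta$ and undoing the truncation yields $\mathbb P(\|Q-\mathrm{Id}\|>C\mathcal E(s))\le2e^{-s}$. Since $\mathcal E(s)\le(s/t)^2\mathcal E(t)$ for $s\ge t$, integration gives

$$\big(\mathbb E\|Q-\mathrm{Id}\|^t\big)^{1/t}\le C\mathcal E(t).$$

The same argument, with all row weights equal to one, gives this moment bound for $\Delta=A^*A/m-\mathrm{Id}$.

**Step 3: recoupling.** Following [1, Appendix C], realize $A_\pm=(A\pm A')/\sqrt2$, with $A'$ an independent copy of $A$. Expanding each row and averaging over $A'$ gives

$$Y-\mathrm{Id}-xx^*=4\,\mathbb E[Q-\mathrm{Id}\mid A]-\big(\Delta+(x^*\Delta x)\mathrm{Id}-xx^*\Delta-\Delta xx^*\big).$$

By Jensen's inequality, the $L^t$ norm of $\|Y-\mathrm{Id}-xx^*\|$ is at most $C\mathcal E(t)$. Markov's inequality completes the proof. $\blacksquare$
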